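# A Short Proof of the Divergence of the Empirical Neural Tangent Kernel in Classification Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Yu, Tian and Chen: under the cross-entropy loss, the empirical Neural Tangent Kernel (NTK) of a fully connected or residual ReLU network cannot stay close to the infinite-width NTK, whatever the width. We observe that the network output is a fixed multiple of the inner product of two blocks of its own gradient. It follows that the gradient of the loss is bounded away from zero wherever the two kernels are close, and a nonnegative loss can spend only finite time there. The argument treats both architectures together and does not require showing that the loss vanishes or that anything tends to infinity. It also raises the lower bound on the distance between the kernels from $\lambda_0/(2n^2)$ to $\lambda_0/n$, where $\lambda_0$ is the smallest eigenvalue of the NTK matrix on the $n$ samples. An elementary proof that $\lambda_0>0$ is included.

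## 1 Introduction

Neural networks are trained successfully by gradient methods although their losses are not convex, and explaining this is a central aim of learning theory. For wide networks, one explanation is the NTK of Jacot et al. (2018). Training is driven by a parameter-dependent kernel, the empirical NTK. While this kernel stays near its deterministic infinite-width limit, the network behaves like a kernel method. For the squared loss and sufficiently large width, it stays there forever (Lee et al., 2019; Li et al., 2024).

Classification is different. Yu et al. (2025, Theorem 2) proved that under the cross-entropy loss, for every width and initialization, the supremum over time of the distance between the two kernels is at least $\lambda_0/(2n^2)$. We show that their theorem follows by integrating one inequality, which holds at every parameter and makes no reference to training.

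### 1.1 Related Work

The closest work is Yu et al. (2025), whose proof is the only earlier one we know. They assume that the kernels stay close and deduce a lower bound on the spectrum of the empirical NTK. They then study the differential equation of the residuals, and use a compactness argument to show that the outputs tend to infinity. A case analysis for each architecture finally shows that the empirical NTK is unbounded. We keep two of their ideas: the loss serves as a Lyapunov function, and the relevant gradient blocks are those of the output weights and the last bias.

Long-time training with exponentially tailed losses has also been studied through its implicit bias (Lyu and Li, 2020), including the passage out of the kernel regime (Moroshko et al., 2020). Comparing the gradient of the loss with the sum of the residuals is a familiar device in margin analyses such as Ji and Telgarsky (2020). In the opposite direction, Plenk et al. (2026) show that regularization or label smoothing restores the kernel regime.

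Strict positive definiteness of the NTK is known in many settings, and our proof combines known ideas. Reducing to the first hidden layer goes back to Jacot et al. (2018). Separating ReLU features by their singularities is the idea behind Du et al. (2019, Theorem 3.1). Carvalho et al. (2024) use linear independence of neurons to treat fully connected networks with general non-polynomial activations.

### 1.2 Main Content and Contributions

The new step is the identity in Lemma 1, which bounds the output by the diagonal of the empirical NTK at the same parameter. With this bound, the long-time behavior of the network no longer has to be determined. The eight lemmas and four cases of the original proof are replaced as follows.

| Step | Yu et al. (2025) | This paper |
|---|---|---|
| Dynamics | Residual equation, then convergence of the loss to zero by compactness | One integration |
| Architecture | Two limiting cases for each network | One identity |
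| $\lambda_0>0$ | Maclaurin series, a criterion on the hemisphere, propagation of strictness through the layers | Comparison of both NTKs with one matrix, which is nonsingular because ReLU has a kink |
| Conclusion | $\sup_t\ \ge\lambda_0/(2n^2)$ | $\limsup_t\ \ge\lambda_0/n$, with a time bound |

No result of Yu et al. is assumed. Sections 2 and 3 define the networks and kernels. Section 4 states the results, Section 5 proves them in full, and Section 6 discusses their scope. Appendix A proves that $\lambda_0>0$, and Appendix B justifies the chain rule at the kink of ReLU.

## 2 Preliminaries

### 2.1 Basic Settings and Notations

Fix samples $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$ for $i\in[n]=\{1,\dots,n\}$, and let $X$ be the matrix with rows $x_i^\top$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $z_+=\max\{z,0\}$. The $n\times n$ all-ones matrix is $J$, and $\circ$ is the entrywise product. The notation $P\succeq Q$ means that $P-Q$ is positive semi-definite (PSD). The ReLU $\sigma(z)=z_+$ and its derivative $\dot\sigma(z)=\mathbf 1\{z>0\}$ act entrywise.

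### 2.2 Neural Network

We use the two networks of Yu et al. (2025), with any depth $L\ge1$ and width $m\ge1$. Both have output
$$f(x;\theta)=W^{(L+1)}\alpha^{(L)}(x),\qquad W^{(L+1)}\in\mathbb R^{1\times m},$$
where $\theta$ collects all weights and biases.

**Fully Connected Network (FCN).** Here $\alpha^{(0)}=x$ and, for $l\in[L]$,
$$\alpha^{(l)}=\sqrt{2/m}\;\sigma\big(W^{(l)}\alpha^{(l-1)}+b^{(l)}\big)\in\mathbb R^m.$$

**Residual Network (ResNet).** Given a scaling factor $a>0$, here $\alpha^{(0)}=(Ax+b)/\sqrt m$ and, for $l\in[L]$,
$$\alpha^{(l)}=\alpha^{(l-1)}+\frac a{\sqrt m}\Big(\sqrt{2/m}\;V^{(l)}\sigma\big(W^{(l)}\alpha^{(l-1)}+b^{(l)}\big)+d^{(l)}\Big)\in\mathbb R^m.$$

**Loss Function.** With $s_i=2y_i-1$, the cross-entropy loss and the signed residuals are
$$\mathcal L(\theta)=\sum_{i=1}^n\ln\big(1+e^{-s_if(x_i;\theta)}\big),\qquad r_i=\frac{s_i}{1+e^{s_if(x_i;\theta)}}.$$
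Gradients are computed by backpropagation with $\dot\sigma$, so that
$$\nabla\mathcal L(\theta)=-\sum_{i=1}^n r_i\,\nabla_\theta f(x_i;\theta).\tag{2.1}$$

As in the original theorem, we are given a gradient flow $(\theta_t)_{t\ge0}$. We require only that it be locally absolutely continuous, with $\frac{d}{dt}\theta_t=-\nabla\mathcal L(\theta_t)$ for almost every $t$. The chain rule (Appendix B) gives $\frac d{dt}\mathcal L(\theta_t)=-\|\nabla\mathcal L(\theta_t)\|^2$ almost everywhere. Since $\mathcal L\ge0$,
$$\int_0^\infty\|\nabla\mathcal L(\theta_t)\|^2\,dt\le\mathcal L(\theta_0).\tag{2.2}$$
This is the only property of training that the main theorem uses.

## 3 Neural Tangent Kernel

### 3.1 Empirical NTK and NTK

The empirical NTK is
$$K_\theta(x,x')=\langle\nabla_\theta f(x;\theta),\nabla_\theta f(x';\theta)\rangle,\qquad K_t:=K_{\theta_t}.$$
Let $H=(K_{\mathrm{NT}}(x_i,x_j))_{i,j\in[n]}$ be the matrix of the infinite-width NTK, specified below, and put
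$$\lambda_0=\lambda_{\min}(H),\qquad \Delta(\theta)=\max_{i,j\in[n]}\big|K_\theta(x_i,x_j)-H_{ij}\big|.$$

### 3.2 Strict Positive Definiteness of the NTK

Yu et al. define $K_{\mathrm{NT}}$ by recursions, which we write in matrix form. They are needed only for Proposition 1. For a PSD matrix $S$ with positive diagonal and $g\sim\mathcal N(0,S)$, let
$$T(S)=2\,\mathbb E\big[\sigma(g)\sigma(g)^\top\big],\qquad \dot T(S)=2\,\mathbb E\big[\dot\sigma(g)\dot\sigma(g)^\top\big].$$

**NTK of the FCN.** Here $H=\Theta^{(L+1)}$, where $\Theta^{(1)}=\Sigma^{(1)}=XX^\top+J$ and
$$\Sigma^{(l+1)}=T(\Sigma^{(l)})+2J,\qquad \Theta^{(l+1)}=\Theta^{(l)}\circ\dot T(\Sigma^{(l)})+\Sigma^{(l+1)}.\tag{3.1}$$

**NTK of the ResNet.** Let $D=\operatorname{diag}\big(\sqrt{\|x_i\|^2+1}\big)$, $S_0=D^{-1}(XX^\top+J)D^{-1}$ and $B_{L+1}=J$. For $l\in[L]$, let
$$S_l=S_{l-1}+a^2T(S_{l-1}),\qquad B_l=B_{l+1}\circ\big(J+a^2\dot T(S_{l-1})\big).$$
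Then
$$H=D\Big[S_L+S_0\circ B_1+a^2\sum_{l=1}^LB_{l+1}\circ\Big(T(S_{l-1})+(S_{l-1}+J)\circ\dot T(S_{l-1})+J\Big)\Big]D.\tag{3.2}$$

Yu et al. write $K_l$ for $S_l$ and state (3.2) with the expectations evaluated. The two forms agree by the arc-cosine formulas (Cho and Saul, 2009). If $S$ has constant diagonal $q$, these give $\dot T(S)_{ij}=\kappa_0(S_{ij}/q)$ and $T(S)_{ij}=q\,\kappa_1(S_{ij}/q)$, where
$$\kappa_0(u)=1-\tfrac1\pi\arccos u,\qquad \kappa_1(u)=u\,\kappa_0(u)+\tfrac1\pi\sqrt{1-u^2}.$$
By induction, $S_l$ has constant diagonal $(1+a^2)^l$.

**Proposition 1 (Strict positive definiteness).** *For both networks, $H$ is PSD. If the inputs $x_1,\dots,x_n$ are distinct, then $\lambda_0>0$.*

This is Proposition 1 of Yu et al., and we reprove it in Appendix A. If two inputs coincide, then $\lambda_0=0$, and both their theorem and ours hold trivially.

## 4 Main Results

### 4.1 Control of the Network by the Empirical NTK

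Let $\beta$ denote the last bias vector, and define a constant $c$, as follows:
$$\text{FCN: }\ \beta=b^{(L)},\ \ c=\sqrt{m/2};\qquad\qquad\text{ResNet: }\ \beta=d^{(L)},\ \ c=\sqrt m/a.$$

**Lemma 1 (Output identity).** *For both networks and all $x,\theta$,*
$$f(x;\theta)=c\,\big\langle\nabla_{W^{(L+1)}}f(x;\theta),\,\nabla_\beta f(x;\theta)\big\rangle,\qquad\text{and hence}\qquad |f(x;\theta)|\le\frac c2\,K_\theta(x,x).$$

Thus a network with a bounded kernel cannot be arbitrarily confident, even on a single sample.

### 4.2 Divergence of the Empirical NTK

**Theorem 1 (Divergence of the empirical NTK).** *Consider either network, of any width and depth, trained by gradient flow on the cross-entropy loss from any $\theta_0$. With $M=1+e^{cH_{11}}$,*
$$\int_0^\infty\Big(\frac{\lambda_0}n-\Delta(\theta_t)\Big)_+dt\le M^2\,\mathcal L(\theta_0).\tag{4.1}$$
*In particular, there are $i,j\in[n]$ such that*
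$$\limsup_{t\to\infty}\big|K_t(x_i,x_j)-K_{\mathrm{NT}}(x_i,x_j)\big|\ge\frac{\lambda_0}n.\tag{4.2}$$

Theorem 2 of Yu et al. follows, because the supremum is at least the limit superior and $\lambda_0/n\ge\lambda_0/(2n^2)$. The bound $\lambda_0/n$ does not depend on the width, and by Proposition 1 it is positive for distinct inputs.

In that case, (4.1) also shows that the total time during which $\Delta(\theta_t)\le\lambda_0/(2n)$ is at most $2nM^2\mathcal L(\theta_0)/\lambda_0$. For fixed data, $L$ and $a$, this is $e^{O(\sqrt m)}\mathcal L(\theta_0)$.

## 5 Proof of the Main Results

**Proof of Lemma 1.** Write $f=\sum_kw_k\alpha_k$, with $w=W^{(L+1)}$ and $\alpha=\alpha^{(L)}(x)$. Then $\partial f/\partial w_k=\alpha_k$. Moreover,
$$\partial f/\partial\beta_k=w_k/c\qquad\text{whenever }\alpha_k\ne0.$$
For the ResNet this holds for every $k$. For the FCN it holds because $\alpha_k\neq0$ means that the $k$-th ReLU is active. Multiplying the two derivatives and summing over $k$ gives the identity.

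The bound follows from $|\langle p,q\rangle|\le\frac12(\|p\|^2+\|q\|^2)$, since the two vectors are disjoint blocks of $\nabla_\theta f$. ∎

**Proof of Theorem 1.** We claim that every parameter $\theta$ satisfies
$$\Big(\frac{\lambda_0}n-\Delta(\theta)\Big)_+\le M^2\,\|\nabla\mathcal L(\theta)\|^2.\tag{5.1}$$
We may assume $\Delta(\theta)<\lambda_0/n$, as otherwise the left side is zero. Since $\lambda_0\le H_{11}$, we then have $K_\theta(x_1,x_1)\le2H_{11}$. Lemma 1 gives $|f(x_1;\theta)|\le cH_{11}$, so
$$\|r\|_1\ge|r_1|\ge1/M.$$
By (2.1) and $\|r\|^2\ge\|r\|_1^2/n$,
$$\|\nabla\mathcal L(\theta)\|^2=\sum_{i,j}r_ir_jK_\theta(x_i,x_j)\ \ge\ r^\top Hr-\Delta(\theta)\|r\|_1^2\ \ge\ \Big(\frac{\lambda_0}n-\Delta(\theta)\Big)\|r\|_1^2.$$
The last two displays prove (5.1).

Integrating (5.1) along the flow and using (2.2) gives (4.1). As this integral is finite, $\limsup_{t\to\infty}\Delta(\theta_t)\ge\lambda_0/n$. There are only finitely many pairs $(i,j)$, so one of them satisfies (4.2). ∎

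## 6 Discussion

**Conclusion.** The divergence of the empirical NTK reflects a property of the loss landscape. By (5.1), the gradient of the loss is bounded away from zero on the set where the empirical NTK is close to the NTK. The conclusion (4.2) therefore holds for any optimizer that drives this gradient to zero along a subsequence.

The proof also covers any nonnegative $C^1$ loss $\ell(s_if(x_i;\theta))$ whose derivative never vanishes, convex or not. One sets $r_i=-s_i\ell'(s_if(x_i;\theta))$ and $1/M=\min_{|z|\le cH_{11}}|\ell'(z)|$.

We did not need the intermediate Theorem 1 of Yu et al., on the divergence of the outputs, but it too follows quickly. Its hypothesis is $\inf_t\lambda_{\min}(K_t(X,X))>0$. Under this hypothesis (2.2) makes $\|r\|^2$ integrable in time, so $r\to0$ along some sequence $t_k\to\infty$. The loss $\mathcal L=-\sum_i\ln(1-|r_i|)$ is nonincreasing, so it tends to zero. Hence $s_if(x_i;\theta_t)\to\infty$ for every $i$, and Lemma 1 adds that $K_t(x_i,x_i)\to\infty$.

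**Limitation and Future Work.** At $\theta=0$ all gradients of both networks vanish, so the constant trajectory has $K_t\equiv0$. Unboundedness of the empirical NTK therefore cannot hold for every initialization, and we do not address whether it holds with high probability under Gaussian initialization. For $n=1$ the same example gives equality in (4.2), so the bound cannot be multiplied by a universal constant larger than one. We do not claim that its dependence on $n$, or the time bound, is optimal.

## Appendix A. Strict Positive Definiteness of the NTK

**Proof of Proposition 1.** The matrices $T(S)$ and $\dot T(S)$ are second moments, hence PSD. Sums of PSD matrices are PSD, and so are their entrywise products (the Schur product theorem). Therefore every term in (3.1) and (3.2) is PSD. We compare $H$ with
$$G=T(XX^\top+J).$$

*Fully connected network.* Each $\dot\sigma(g_i)$ has mean $\frac12$, so $\dot T(S)=\frac12J+2\operatorname{Cov}(\dot\sigma(g))\succeq\frac12J$. By (3.1) and the Schur product theorem, $\Theta^{(l+1)}\succeq\frac12\Theta^{(l)}$. Also $\Theta^{(2)}\succeq\Sigma^{(2)}\succeq G$, so $H\succeq2^{1-L}G$.

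*Residual network.* Dropping PSD terms and using the positive homogeneity of $\sigma$,
$$H\succeq DS_LD\succeq a^2D\,T(S_0)\,D=a^2\,T(DS_0D)=a^2G.$$

It remains to show that $G$ is nonsingular for distinct inputs. For a standard Gaussian $(w,b)\in\mathbb R^d\times\mathbb R$, the vector $(w^\top x_i+b)_i$ has covariance $XX^\top+J$, so
$$v^\top Gv=2\,\mathbb E\Big[\Big(\sum_iv_i\,\sigma(w^\top x_i+b)\Big)^2\Big].$$
If this is zero, then by continuity the inner sum vanishes for every $(w,b)$. Choose $w$ outside the finitely many hyperplanes $(x_i-x_j)^\perp$, $i\ne j$, so that the numbers $w^\top x_i$ are distinct. As a function of $b$, the sum is piecewise linear, and its slope jumps by $v_i$ at $b=-w^\top x_i$. Hence $v=0$. ∎

## Appendix B. The Chain Rule Along the Flow

Yu et al. use the chain rule for ReLU networks implicitly. It is standard (see Bolte and Pauwels, 2021), and can be checked as follows.

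Let $z(t)$ be locally absolutely continuous. Then so is $\sigma(z(t))$, and we claim that its derivative is $\dot\sigma(z(t))\,z'(t)$ almost everywhere. Consider a time at which $z'$ exists. If $z\ne0$, the ordinary chain rule applies. If $z=z'=0$, both sides vanish because $|\sigma(z)|\le|z|$. The remaining times are isolated zeros of $z$, and so form a countable set.

All other operations in $\mathcal L$ are smooth. Applying the claim layer by layer shows that $\mathcal L(\theta_t)$ is locally absolutely continuous, with derivative $\langle\nabla\mathcal L(\theta_t),\frac d{dt}\theta_t\rangle=-\|\nabla\mathcal L(\theta_t)\|^2$ almost everywhere.

Neither this argument nor Lemma 1 uses the value of $\dot\sigma(0)$. Theorem 1 therefore holds for any choice of that value in $[0,1]$, even one that varies with the neuron, the sample and, measurably, with time.
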